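\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\weakto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Deep Limit Theorem\\ for Residual Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Thorpe and van Gennip proved that the optimal values and, along subsequences, the optimal parameters of a regularised residual neural network converge with increasing depth to those of a control problem for an ordinary differential equation.
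We give a short proof of their theorem.
The training problem with $n$ layers is exactly equivalent to a problem on the limiting parameter space with the limiting regulariser.
In this form only the data term depends on $n$, and one estimate for the Euler scheme shows that it converges uniformly on bounded sets.
Interpolated optimal networks are therefore a minimising sequence for the limit problem, and the direct method finishes the proof.
The argument does not use $\Gamma$-convergence, but yields it as a by-product.
For locally Lipschitz losses and classifiers it also shows that the optimal values converge at rate $1/n$.
\end{abstract}

\noindent\textbf{Keywords:} residual neural networks, deep layer limits, ordinary differential equations, variational convergence, linear splines

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 49J45, 49J15, 49M25, 68T07

\section{Introduction}\label{sec:Intro}

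Each layer of a residual neural network (ResNet)~\cite{He} adds a correction to the state it receives.
E~\cite{E} and Haber and Ruthotto~\cite{HR} read this update as an Euler step for an ordinary differential equation (ODE), with depth in the role of time.
Bounds on the distance between the network and the ODE can be found, for example, in~\cite{AN,SAP}.
A further question is whether \emph{training} commutes with the passage to infinite depth.
Thorpe and van Gennip~\cite{TvG} showed that it does, at the level of global minimisers, when differences between consecutive layers are penalised.
The purpose of this paper is to simplify the proof of their theorem.

The proof in~\cite[Sections~4.1--4.3]{TvG} establishes compactness and $\Gamma$-convergence through ten intermediate statements.
It extends the weights to step functions and mollifies them to obtain compactness.
A second mollification gives a lower bound for difference quotients.
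The proof also analyses the forward pass along converging sequences of weights, and constructs recovery sequences by averaging.

The closest later works known to us treat other architectures, again in the framework of $\Gamma$-convergence.
Huang, Su, Tai and Wu~\cite{HSTW} study densely connected networks using piecewise linear extensions of the weights, an option already mentioned in~\cite[Section~3.2]{TvG}.
Lin and Wu~\cite{LW} study networks obtained from forward-backward splitting, and transfer the discrete objective to a function space by composing it with cell averaging.
For the continuum problem alone, Hinterm\"uller, Hinze and Korolev~\cite{HHK} prove existence of minimisers by the direct method in $H^1$, after showing that the state depends continuously on the weights.
In optimal control, error estimates for Euler discretisations are available under additional smoothness and coercivity conditions~\cite{DH}.

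We also use linear interpolation, as in~\cite{HSTW}, and composition with a discretisation map, as in~\cite{LW}.
The simplification comes from discretising \emph{only the data term}, by point sampling, and keeping the continuum regulariser.
This changes neither the optimal value nor the optimal networks, because the discrete regulariser is the least continuum cost of a function with the given nodal values.
That fact is the classical minimum property of linear splines~\cite{deBoor}, and our use of it is the representer argument of Kimeldorf and Wahba~\cite{KW} read in reverse.
The resulting objectives converge \emph{uniformly} on bounded sets, so their minimisers can be compared directly.
The individual tools are all standard; what we contribute is this reduction of the theorem to them.

The rest of this section defines the two training problems.
Section~\ref{sec:Main} states the results, and Section~\ref{sec:Back} fixes the topology and lists the textbook facts we use.
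The proofs are in Section~\ref{sec:Proofs}, and Section~\ref{sec:Conc} discusses what has been saved.

\subsection{The Finite Layer Network}

A network with $n$ layers of width $d$ has parameters
\[ \vartheta=\big((K_i)_{i=0}^{n-1},(b_i)_{i=0}^{n-1},W,c\big)\in\Theta^{(n)}:=(\R^{d\times d})^n\times(\R^d)^n\times\R^{m\times d}\times\R^m. \]
Given an activation function $\sigma:\R^d\to\R^d$ and an input $x\in\R^d$, its states $X_i=X_i[x;\vartheta]$ are
\begin{equation}\label{eq:Net}
X_0=x,\qquad X_{i+1}=X_i+\frac1n\sigma(K_iX_i+b_i),\qquad i=0,\dots,n-1.
\end{equation}
Fix training data $\{(x_s,y_s)\}_{s=1}^S\subset\R^d\times\R^m$, a classifier $h:\R^m\to\R^m$ and a loss $\cL:\R^m\times\R^m\to\R$.
The data term is
\[ F_n(\vartheta)=\sum_{s=1}^S\cL\big(h(WX_n[x_s;\vartheta]+c),y_s\big). \]

\subsection{Regularisation}

Training means minimising $\cE_n=F_n+\cR_n$ over $\Theta^{(n)}$, where
\begin{align*}
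\cR_n(\vartheta)&=\alpha_1\Big(n\sum_{i=1}^{n-1}\|K_i-K_{i-1}\|^2+\tau_1\|K_0\|^2\Big)\\
&\qquad+\alpha_2\Big(n\sum_{i=1}^{n-1}\|b_i-b_{i-1}\|^2+\tau_2\|b_0\|^2\Big)+\alpha_3\|W\|^2+\alpha_4\|c\|^2.
\end{align*}
As in~\cite{TvG}, the vector and matrix norms are fixed but arbitrary.

\subsection{The Deep Layer Limit}

The limit problem has parameters
\[ \theta=(K,b,W,c)\in\Theta:=H^1([0,1];\R^{d\times d})\times H^1([0,1];\R^d)\times\R^{m\times d}\times\R^m. \]
Its state $X(t)=X(t;x,\theta)$ solves
\begin{equation}\label{eq:ODE}
X(0)=x,\qquad\dot X(t)=\sigma\big(K(t)X(t)+b(t)\big),\qquad t\in[0,1].
\end{equation}
The objective is $\cE_\infty=F_\infty+\cR_\infty$, where
\begin{align*}
F_\infty(\theta)&=\sum_{s=1}^S\cL\big(h(WX(1;x_s,\theta)+c),y_s\big),\\
\cR_\infty(\theta)&=\alpha_1\big(\|\dot K\|_{L^2}^2+\tau_1\|K(0)\|^2\big)+\alpha_2\big(\|\dot b\|_{L^2}^2+\tau_2\|b(0)\|^2\big)+\alpha_3\|W\|^2+\alpha_4\|c\|^2.
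\end{align*}
Here $\|u\|_{L^2}^2=\int_0^1\|u(t)\|^2\,\dd t$, with the same vector and matrix norms as in $\cR_n$.

\section{Main Results}\label{sec:Main}

For $\theta^{(n)}\in\Theta^{(n)}$, the notation $\theta^{(n)}\to\theta$ has the meaning given to it in~\cite{TvG}: the weights and biases, viewed as step functions, converge in $L^2$, and the last two components converge.
Section~\ref{subsec:Top} gives the details.

\begin{assumptions}\label{ass}
We assume throughout that
\begin{enumerate}
\item the constants $\alpha_1,\dots,\alpha_4,\tau_1,\tau_2$ are positive;
\item $\sigma$ is Lipschitz continuous, with constant $L_\sigma$;
\item $h$ is continuous;
\item $\cL(\cdot,y)$ is nonnegative and continuous for each $y$.
\end{enumerate}
\end{assumptions}

These are the hypotheses of~\cite{TvG}, except that we need neither $\sigma(0)=0$ nor that $\sigma$ acts componentwise.
The following is the main theorem of that paper.

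\begin{theorem}\label{thm:Main}
Under Assumptions~\ref{ass}, and for any training data, each $\cE_n$ attains its minimum on $\Theta^{(n)}$ and $\cE_\infty$ attains its minimum on $\Theta$.
If $\theta^{(n)}$ minimises $\cE_n$ for each $n\in\N$, then
\[ \cE_n(\theta^{(n)})=\min_{\Theta^{(n)}}\cE_n\to\min_\Theta\cE_\infty\qquad\text{as }n\to\infty. \]
Moreover, $\{\theta^{(n)}\}_{n\in\N}$ is relatively compact, and all its limit points minimise $\cE_\infty$.
\end{theorem}

The proof is given in Sections~\ref{subsec:Reform}--\ref{subsec:Conv}.
In~\cite{TvG} the theorem is deduced from the next statement, which expresses compactness and $\Gamma$-convergence.
We do not need it, but it follows from the same two lemmas.

\begin{proposition}\label{prop:Gamma}
Under Assumptions~\ref{ass} the following hold.
\begin{enumerate}
\item Every sequence $\theta^{(n)}\in\Theta^{(n)}$ with $\sup_n\cE_n(\theta^{(n)})<\infty$ is relatively compact.
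\item If $\theta^{(n)}\to\theta\in\Theta$, then $\liminf_{n\to\infty}\cE_n(\theta^{(n)})\ge\cE_\infty(\theta)$.
\item For each $\theta\in\Theta$ there is a sequence $\theta^{(n)}\to\theta$ with $\limsup_{n\to\infty}\cE_n(\theta^{(n)})\le\cE_\infty(\theta)$.
\end{enumerate}
\end{proposition}

The proof of the theorem is also quantitative.
Under a local Lipschitz condition it gives the rate for the minimum values that was conjectured in~\cite[Section~2]{TvG}.

\begin{corollary}\label{cor:Rate}
Suppose, in addition to Assumptions~\ref{ass}, that $z\mapsto\cL(h(z),y_s)$ is locally Lipschitz for each $s$.
Then there is a constant $C$ such that
\[ \Big|\min_{\Theta^{(n)}}\cE_n-\min_\Theta\cE_\infty\Big|\le\frac Cn\qquad\text{for all }n\in\N. \]
\end{corollary}

This covers, for example, ReLU networks with quadratic loss and a linear or softmax classifier.
The proposition and the corollary are proved in Section~\ref{subsec:Extra}.

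\section{Background Material}\label{sec:Back}

\subsection{Notation}

We write $t_i=i/n$, leaving the dependence on $n$ implicit.
The \emph{sampling} map $P_n:\Theta\to\Theta^{(n)}$ is
\[ P_n(K,b,W,c)=\big((K(t_i))_{i=0}^{n-1},(b(t_i))_{i=0}^{n-1},W,c\big). \]
The \emph{interpolation} map $I_n:\Theta^{(n)}\to\Theta$ replaces $(K_i)_{i=0}^{n-1}$ by the continuous function that equals $K_i$ at $t_i$, is affine between these nodes, and is constant on $[t_{n-1},1]$.
It treats $(b_i)_{i=0}^{n-1}$ in the same way and leaves $W$ and $c$ unchanged.
Thus $P_nI_n$ is the identity on $\Theta^{(n)}$.

\subsection{Sobolev Spaces and Differential Equations}

We use the following textbook facts; see~\cite[Chapters~3 and~8]{Brezis} for the first three and~\cite[Chapter~I]{Hale} for the last.
\begin{enumerate}
\item[(F1)] Each $u\in H^1([0,1];\R^k)$ has an absolutely continuous representative, with which we identify it. It satisfies $u(t)-u(r)=\int_r^t\dot u$, and hence $\|u(t)-u(r)\|\le|t-r|^{1/2}\|\dot u\|_{L^2}$.
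\item[(F2)] The embedding of $H^1([0,1];\R^k)$ in $C^0([0,1];\R^k)$ is compact, by (F1) and the Arzel\`a--Ascoli theorem. So weak convergence in $H^1$ implies uniform convergence.
\item[(F3)] In a Hilbert space, bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and every equivalent norm is weakly lower semicontinuous.
\item[(F4)] If $K$ and $b$ are continuous and $\sigma$ is Lipschitz, then~\eqref{eq:ODE} has a unique $C^1$ solution on $[0,1]$ (Picard--Lindel\"of). If $\phi$ is continuous, $C\ge0$ and $\phi(t)\le a+C\int_0^t\phi$ on $[0,1]$, then $\phi(t)\le a\exp(Ct)$ (Gr\"onwall).
\end{enumerate}
By (F1), $\|u(0)\|$ and $\|u\|_{L^2}$ differ by at most $\|\dot u\|_{L^2}$.
Therefore $\cR_\infty^{1/2}$ is a norm on $\Theta$ equivalent to its usual Hilbert norm.
We denote weak convergence in $\Theta$ by $\weakto$.
Weak continuity and semicontinuity are always meant in the sequential sense.

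\subsection{Discrete-to-Continuum Topology}\label{subsec:Top}

Given $\theta^{(n)}=(K^{(n)},b^{(n)},W^{(n)},c^{(n)})\in\Theta^{(n)}$, let $\tilde K^{(n)}$ and $\tilde b^{(n)}$ be the step functions equal to $K^{(n)}_i$ and $b^{(n)}_i$ on $[t_i,t_{i+1})$.
We write $\theta^{(n)}\to\theta=(K,b,W,c)$ if
\[ \dist(\theta^{(n)},\theta):=\|\tilde K^{(n)}-K\|_{L^2}+\|\tilde b^{(n)}-b\|_{L^2}+\|W^{(n)}-W\|+\|c^{(n)}-c\|\to0. \]
Such limits are unique.
A sequence is \emph{relatively compact} if each of its subsequences has a further subsequence converging to an element of $\Theta$.

For $\hat\theta^{(n)},\theta\in\Theta$ we have, along any subsequence of indices,
\begin{equation}\label{eq:Top}
\hat\theta^{(n)}\weakto\theta\quad\Longrightarrow\quad P_n\hat\theta^{(n)}\to\theta.
\end{equation}
Indeed, by (F1) and (F2) the first components satisfy
\[ \max_{0\le i<n}\ \sup_{|t-t_i|\le1/n}\|\hat K^{(n)}(t_i)-K(t)\|\le\|\hat K^{(n)}-K\|_{L^\infty}+n^{-1/2}\|\dot K\|_{L^2}\to0. \]
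The same holds for the biases, and the other two components are finite dimensional.
The step functions in~\eqref{eq:Top} thus converge even uniformly, and it is immaterial which endpoint of each interval is used to define them.

\section{Proofs}\label{sec:Proofs}

We work with the functional
\[ \cG_n:\Theta\to[0,\infty),\qquad\cG_n(\theta)=F_n(P_n\theta)+\cR_\infty(\theta). \]
Section~\ref{subsec:Reform} shows that minimising $\cG_n$ is equivalent to minimising $\cE_n$.
Section~\ref{subsec:Unif} shows that $\cG_n\to\cE_\infty$ uniformly on bounded sets.
Section~\ref{subsec:Conv} deduces the theorem.

\subsection{Reformulation of the Finite Layer Problem}\label{subsec:Reform}

\begin{lemma}\label{lem:Reform}
For all $\theta\in\Theta$ and $\vartheta\in\Theta^{(n)}$,
\[ \cE_n(P_n\theta)\le\cG_n(\theta)\qquad\text{and}\qquad\cG_n(I_n\vartheta)=\cE_n(\vartheta). \]
Consequently $\inf\cE_n=\inf\cG_n$, and the maps $P_n$ and $I_n$ send minimisers to minimisers.
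\end{lemma}

\begin{proof}
For $1\le i\le n-1$, Jensen's inequality gives
\[ n\|K(t_i)-K(t_{i-1})\|^2=n\Big\|\int_{t_{i-1}}^{t_i}\dot K(t)\,\dd t\Big\|^2\le\int_{t_{i-1}}^{t_i}\|\dot K(t)\|^2\,\dd t, \]
with equality if $K$ is affine on $[t_{i-1},t_i]$.
Summing over $i$, and doing the same for $b$, we obtain $\cR_n(P_n\theta)\le\cR_\infty(\theta)$.
Equality holds for $\theta=I_n\vartheta$, whose weights and biases are affine on these intervals and constant on $[t_{n-1},1]$.
Now add $F_n(P_n\theta)$ to both sides and recall that $P_nI_n\vartheta=\vartheta$.
\end{proof}

\subsection{Uniform Convergence of the Data Term}\label{subsec:Unif}

The next proof is the usual error analysis of Euler's method.
We bound the local errors by the variation of $KX+b$, so no derivative of $\sigma$ is needed.

\begin{lemma}\label{lem:Unif}
For every nonempty bounded set $B\subset\Theta$,
\[ \delta_n(B):=\sup_B|\cG_n-\cE_\infty|=\sup_B|F_n\circ P_n-F_\infty|\to0\qquad\text{as }n\to\infty. \]
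\end{lemma}

\begin{proof}
Let $\theta=(K,b,W,c)\in B$, fix $s$, and write $X(t)=X(t;x_s,\theta)$ and $X_i=X_i[x_s;P_n\theta]$.
The letter $C$ denotes constants independent of $\theta\in B$, $s$, $i$ and $n$.

By (F1), $\|K\|_{L^\infty}+\|b\|_{L^\infty}\le C$, and so $\|\dot X(t)\|\le C(1+\|X(t)\|)$.
Gr\"onwall's inequality then gives $\|X\|_{L^\infty}+\|\dot X\|_{L^\infty}\le C$.
Hence the absolutely continuous function $Z=KX+b$ satisfies
\[ \|\dot Z\|_{L^1}=\|\dot KX+K\dot X+\dot b\|_{L^1}\le C. \]

Put $e_i=X(t_i)-X_i$, so that $K(t_i)X_i+b(t_i)=Z(t_i)-K(t_i)e_i$.
By~\eqref{eq:Net} and~\eqref{eq:ODE},
\[ e_{i+1}=e_i+\int_{t_i}^{t_{i+1}}\Big[\sigma\big(Z(t)\big)-\sigma\big(Z(t_i)-K(t_i)e_i\big)\Big]\,\dd t. \]
Since $\|Z(t)-Z(t_i)\|\le\int_{t_i}^{t_{i+1}}\|\dot Z\|$ on this interval, it follows that
\[ \|e_{i+1}\|\le\Big(1+\frac Cn\Big)\|e_i\|+\frac{L_\sigma}n\int_{t_i}^{t_{i+1}}\|\dot Z(t)\|\,\dd t. \]
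Iterating from $e_0=0$ gives $\|e_n\|\le\exp(C)L_\sigma\|\dot Z\|_{L^1}/n$.
As $W$ and $c$ are bounded on $B$, we conclude that
\begin{equation}\label{eq:Output}
\|WX(1)+c\|\le C,\qquad\big\|(WX(1)+c)-(WX_n+c)\big\|\le\frac Cn.
\end{equation}
Both points therefore lie in a fixed compact ball of $\R^m$.
Each of the finitely many functions $\cL(h(\cdot),y_s)$ is uniformly continuous on that ball, which proves the lemma.
\end{proof}

\subsection{Existence and Convergence of Minimisers}\label{subsec:Conv}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
\emph{Existence.}
The function $F_n$ is continuous, being built from finitely many continuous maps.
By (F2), $F_n\circ P_n$ is therefore weakly continuous on $\Theta$.
So is $F_\infty$: by Lemma~\ref{lem:Unif} it is the uniform limit of these functions on bounded sets, and weakly convergent sequences are bounded.

Thus each of the functionals $\cG_n$ and $\cE_\infty$ is weakly lower semicontinuous, by (F3).
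Each is also at least $\cR_\infty$, so its minimising sequences are bounded.
Hence, for each of these functionals,
\begin{equation}\label{eq:Direct}
\text{every minimising sequence has a subsequence converging weakly to a minimiser.}
\end{equation}
In particular $\cE_\infty$ and $\cG_n$ have minimisers, and by Lemma~\ref{lem:Reform} so does $\cE_n$.

\emph{Convergence.}
At $\theta=0$ the functionals $\cG_n$ and $\cE_\infty$ all take the value $M=\sum_s\cL(h(0),y_s)$.
All their minimisers thus lie in the bounded set $B=\{\cR_\infty\le M\}$.
Write $\delta_n=\delta_n(B)$.
Let $\theta^*$ minimise $\cE_\infty$, let $\theta^{(n)}$ minimise $\cE_n$, and put $\hat\theta^{(n)}=I_n\theta^{(n)}$.
By Lemma~\ref{lem:Reform}, $\hat\theta^{(n)}$ minimises $\cG_n$, so
\[ \cE_\infty(\theta^*)\le\cE_\infty(\hat\theta^{(n)})\le\cG_n(\hat\theta^{(n)})+\delta_n\le\cG_n(\theta^*)+\delta_n\le\cE_\infty(\theta^*)+2\delta_n. \]
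Since $\cG_n(\hat\theta^{(n)})=\min\cE_n$, this gives
\begin{equation}\label{eq:Values}
|\min\cE_n-\min\cE_\infty|\le\delta_n\to0.
\end{equation}
The same chain shows that $\hat\theta^{(n)}$ is a minimising sequence for $\cE_\infty$.
By~\eqref{eq:Direct}, each of its subsequences has a further subsequence converging weakly to a minimiser $\theta$ of $\cE_\infty$.
Along the latter, $\theta^{(n)}=P_n\hat\theta^{(n)}\to\theta$ by~\eqref{eq:Top}.
This proves relative compactness.
Since limits are unique, it also proves that every limit point minimises $\cE_\infty$.
\end{proof}

\subsection{$\Gamma$-Convergence and the Rate for the Minima}\label{subsec:Extra}

\begin{proof}[Proof of Proposition~\ref{prop:Gamma}]
Suppose that $\cE_n(\theta^{(n)})$ is bounded along some subsequence.
By Lemma~\ref{lem:Reform}, so is $\cR_\infty(I_n\theta^{(n)})$.
Along a further subsequence we then have $I_n\theta^{(n)}\weakto\theta'$ for some $\theta'\in\Theta$, and $\theta^{(n)}\to\theta'$ by~\eqref{eq:Top}.
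This proves part~1.
Along the same subsequence, the two lemmas and the weak lower semicontinuity of $\cE_\infty$ give
\[ \liminf\cE_n(\theta^{(n)})=\liminf\cG_n(I_n\theta^{(n)})=\liminf\cE_\infty(I_n\theta^{(n)})\ge\cE_\infty(\theta'). \]
In part~2 we may assume that the lower limit is finite.
Apply the above to a subsequence that attains it, and note that $\theta'=\theta$.
For part~3 take $\theta^{(n)}=P_n\theta$.
This converges to $\theta$ by~\eqref{eq:Top}, and $\cE_n(P_n\theta)\le\cG_n(\theta)\to\cE_\infty(\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Rate}]
The functions $\cL(h(\cdot),y_s)$ are now Lipschitz on compact balls, so~\eqref{eq:Output} gives $\delta_n(B)\le C/n$.
Insert this in~\eqref{eq:Values}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:Conc}

We have derived the theorem of Thorpe and van Gennip from Jensen's inequality, one Euler estimate and the direct method.
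Linear interpolation by itself would remove the mollifiers from the original proof, while leaving its scheme of compactness, lower bound and recovery sequence in place.
Passing to $\cG_n$ saves three further things.
First, the space and the regulariser no longer depend on $n$, so no limit of regularisers has to be taken and no recovery sequence is needed.
Second, the network and the ODE are only ever compared at the \emph{same} parameter $\theta$.
No estimate for their dependence on the weights is required, because $F_\infty$ inherits its continuity from the finite networks.
Third, the single statement~\eqref{eq:Direct} gives existence at finite depth, existence at infinite depth, and compactness of the optimal networks.

The Euler estimate uses the $H^1$ bound only to control the size and total variation of the weights.
This is why the minimum values converge at rate $1/n$ in Corollary~\ref{cor:Rate}, although (F1) only gives H\"older continuity with exponent $1/2$.
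A rate of $1/n$ for the minimisers themselves is also conjectured in~\cite{TvG}.
Our argument gives no information on the growth of $\cE_\infty$ away from its minimisers, and we make no claim about that conjecture.

\end{document}
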